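# Nearly tight batch size bounds for stochastic cubic-regularized primal-dual methods under bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how few samples per iteration the stochastic cubic-regularized primal-dual method SCPD of Wang needs to reach an $\epsilon$-approximate second-order stationary point of an equality constrained problem. We assume smooth data, almost surely bounded noise and a nonsingularity condition on the constraints. Up to logarithmic factors, the threshold for the gradient batch is $\epsilon^{-1}$. With a large constant penalty and a truncated Gaussian perturbation of norm at most $\epsilon$ in each subproblem, $\tilde{\mathcal O}(\epsilon^{-1})$ gradient samples and one Hessian sample per iteration suffice. The expected number of iterations is $\tilde{\mathcal O}(n^2\epsilon^{-6})$, under a mild restriction on the dimension $n$. Below a constant multiple of $\epsilon^{-1}$, exponentially many iterations can be necessary. This holds for all perturbations of that size and all parameters chosen before sampling, provided that the regularization parameter $\sigma$ is at least one. Without perturbation, leaving a saddle point in time subexponential in $n$ can require batches of $\Omega(\sigma^2\epsilon^{-2})$ gradients and $\Omega(\epsilon^{-1})$ Hessians. As a by-product, we reduce the gradient complexity of reaching a first-order stationary point with SCPD from $\tilde{\mathcal O}(\epsilon^{-5})$ to $\mathcal O(\epsilon^{-4})$ in expectation.

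**Keywords:** Constrained optimization, cubic regularization, batch size, second-order stationarity, lower bounds

**Mathematics Subject Classification 2020:** 90C15, 90C30, 90C60

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\mathbb E[F(x;\xi)]\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$

where $F(\cdot;\xi)$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. The constraints are known exactly, while the derivatives of $f$ can only be sampled.

With exact derivatives, second-order guarantees for (1.1) are available for augmented Lagrangian methods [7] and for sequential cubic programming [5]. For sampled derivatives, Wang [18] proposes SCPD, which takes one cubic-regularized step on the augmented Lagrangian per multiplier update. Its analysis makes each sampled gradient accurate to the target tolerance, as do the analyses of subsampled cubic regularization in [10, 17]. This costs batches of order $\epsilon^{-2}$ or more. The experiments in [18], however, use batches of size two. Moreover, the regularization parameter of SCPD grows with the penalty parameter, so its steps are short. It is natural to ask how far short steps can substitute for large batches.

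For unconstrained problems, Chayti, Doikov and Jaggi [2] show that momentum removes the need for batches. They point out that the analysis without momentum does not distinguish centered noise from deterministic errors, and they ask whether this reflects the method or the theory. The difficulty is that the cubic step is a nonlinear function of the sampled gradient, and is therefore biased.

Such bias has been studied for sign-based methods. Rare large samples can make them fail [9], and a large added noise can repair them [3]. Safaryan and Richtárik [16, Lemma 3] use third moments to show that a scalar batch mean has the correct sign with probability above one half once the batch is of the order of the inverse mean. That is the closest precedent for the exponent found here. Minsker and Strawn [11] bound the bias of the geometric median for classes of absolutely continuous distributions. These bias results do not address saddle points.

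### 1.1 Contributions

The following results hold under Assumptions 1–3 of Section 3.

- Perturbed SCPD with a large constant penalty reaches an approximate second-order stationary point in polynomially many iterations, using $\tilde{\mathcal O}(\epsilon^{-1})$ gradients and one Hessian per iteration. The dimension is restricted as in (4.1) (Theorem 4.1). Each sampled gradient may then have an error of order nearly $\sqrt\epsilon$.
- The order $\epsilon^{-1}$ cannot be lowered by perturbations of norm at most $\epsilon$, or by any parameters chosen before sampling with regularization at least one (Theorem 5.1).
- With exact, unperturbed subproblem solutions, the much larger batches prescribed in [18] are necessary for second-order stationarity, up to logarithms (Theorem 5.2). They are not necessary for first-order stationarity (Theorem 3.1).

The main work lies in the first result. Our bound on the bias can far exceed the component of the perturbation along a direction of negative curvature, so the bias cannot be treated as a small error. We use two coupled runs, an idea of Jin et al. [8], and show that they separate although the nonlinear step acts as a preconditioner that changes along the trajectory.

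### 1.2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\nabla c=(\nabla c_1,\dots,\nabla c_m)$, and $X^+$ for the pseudoinverse. The expectation given everything before the draws of iteration $k$ is $\mathbb E_k$. Constants in $\mathcal O,\Omega,\Theta$ depend only on $L,C,\nu,M,\kappa$ and $f(x_1)-f_{low}$, which are introduced below. The notation $\tilde{\mathcal O}$ also hides powers of $\log(n/\epsilon)$.

**Definition 1.1** ([18])**.** A point $x$ is an $\epsilon$-FSP of (1.1) if $\|c(x)\|\le\epsilon$ and $\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon$ for some $\lambda$. It is an $\epsilon$-SSP if, for the same $\lambda$, also

$$d^T\Big(\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x)\Big)d\ge-\sqrt\epsilon\|d\|^2\quad\text{for all }d\in\mathrm{Null}(\nabla c(x)^T).$$

Both the upper and the lower bounds count iterations until the first such iterate. The cost of certifying it is not included.

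### 1.3 Organization

Section 2 states the method. Section 3 describes its step and estimates the bias. Section 4 proves the second-order upper bound, and Section 5 proves the lower bounds. Section 6 concludes.

## 2 Algorithm framework

Let $\Psi_\beta(x,\lambda)=\lambda^Tc(x)+\frac\beta2\|c(x)\|^2$. The following is the SCPD iteration of [18], with an explicit perturbation $p_k$.

**Algorithm 2.1 SCPD**

**Input:** $x_1$ and $\lambda_1=0$. For $k=1,2,\dots$:

1. From past information choose $\beta_k,\sigma_k>0$, $\rho_k\in(0,\beta_k)$ and batch sizes $I_k,J_k\ge1$.
2. Average $I_k$ sampled gradients and $J_k$ sampled Hessians at $x_k$, all fresh and independent, to get $g_k^0$ and $H_k^0$.
3. Set $g_k=g_k^0+\nabla_x\Psi_{\beta_k}(x_k,\lambda_k)$ and $H_k=H_k^0+\nabla^2_{xx}\Psi_{\beta_k}(x_k,\lambda_k)$.
4. Choose $p_k$ with $\|p_k\|\le\epsilon$, and compute a global minimizer $s_k$ of
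$$q_k(d)=\langle g_k+p_k,d\rangle+\tfrac12\langle d,H_kd\rangle+\tfrac{\sigma_k}6\|d\|^3.$$
5. Set $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\lambda_k+\rho_kc(x_{k+1})$.

The subproblem solver in [18, Section 5], taken from [1], also perturbs the linear term, by a small vector uniform on a sphere. The bound $\|p_k\|\le\epsilon$ means that $s_k$ has gradient residual at most $\epsilon$ in the unperturbed subproblem. All ties are broken by fixed measurable rules.

By the optimality conditions of [13], with $\mu_k=\sigma_k\|s_k\|/2$,

$$(H_k+\mu_k\mathbf I)s_k=-(g_k+p_k),\qquad H_k+\mu_k\mathbf I\succeq0.\tag{2.1}$$

Define $T(g)=g/\|g\|^{1/2}$ and $T(0)=0$. This map is the inverse of $s\mapsto\|s\|s$.

**LEMMA 2.1.** *Whenever the expressions are defined,*

$$\big\|\|s\|s-\|s'\|s'\big\|\ge\tfrac12(\|s\|+\|s'\|)\|s-s'\|,\qquad\|T(g)-T(g')\|^2\le2\|g-g'\|,\tag{2.2}$$

$$\tfrac12\|g\|^{-1/2}\mathbf I\preceq DT(g)\preceq\|g\|^{-1/2}\mathbf I,\qquad\|D^2T(g)\|=\mathcal O(\|g\|^{-3/2}),\tag{2.3}$$

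$$\langle T(g)-T(g'),g-g'\rangle\ge\frac{\|g-g'\|^2}{2\max\{\|g\|,\|g'\|\}^{1/2}}.\tag{2.4}$$

*Proof.* Both parts of (2.2) follow from the identity

$$\langle\|s\|s-\|s'\|s',s-s'\rangle=\tfrac12(\|s\|+\|s'\|)\big(\|s-s'\|^2+(\|s\|-\|s'\|)^2\big).$$

The formula $DT(g)=\|g\|^{-1/2}(\mathbf I-gg^T/(2\|g\|^2))$ gives (2.3). Integrating it along a segment gives (2.4). □

## 3 Bias of the cubic step

**Assumption 1.** *We have $f\ge f_{low}$. The function $f$ and all functions $u^Tc$ with $\|u\|=1$ are $L$-Lipschitz, and so are their gradients and Hessians.*

**Assumption 2.** *There are $C,\nu>0$ such that $\|c(x_1)\|\le C$, and $\nu\|c(x)\|\le\|\nabla c(x)c(x)\|$ whenever $\|c(x)\|\le C$.*

**Assumption 3.** *The sampled derivatives are unbiased. Almost surely, for all $x$, $\|\nabla F(x;\xi)-\nabla f(x)\|\le M$ and $\|\nabla^2F(x;\xi)-\nabla^2f(x)\|\le M$.*

**Remark 3.1.** In [18] the nonsingularity inequality is imposed on a convex set containing the iterates, where $f$ and $c$ are also assumed bounded. We impose it on a sublevel set of $\|c\|$ and prove that the iterates stay there. It is a Polyak–Łojasiewicz condition on the constraint violation, as in [6], and it allows rank-deficient Jacobians.

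Let $\mathcal Z=\{y:c(y)=0\}$. For $y\in\mathcal Z$, let $P(y)$ be the orthogonal projector onto $\mathrm{Null}(\nabla c(y)^T)$, and set

$$\lambda(y)=-\nabla c(y)^+\nabla f(y),\qquad\ell_y=f+\lambda(y)^Tc,$$

$$v(y)=\nabla\ell_y(y)=P(y)\nabla f(y),\qquad A(y)=P(y)\nabla^2\ell_y(y)P(y).$$

The next lemma collects geometric facts of a standard kind; compare [15].

**LEMMA 3.1.** *Under Assumptions 1–2 the following hold.*

*(a) If $\|c(x)\|\le C$, then $\mathrm{dist}(x,\mathcal Z)\le\|c(x)\|/\nu$.*

*(b) On $\mathcal Z$, the nonzero singular values of $\nabla c$ are at least $\nu$. The maps $P,\lambda,v,A$ are bounded and Lipschitz with constants $\mathcal O(1)$.*

*(c) If $y,y+w\in\mathcal Z$, then*

$$f(y+w)=f(y)+\langle v(y),w\rangle+\mathcal O(\|w\|^2),$$
$$v(y+w)=v(y)+A(y)w+\mathcal O\big((\|v(y)\|+\|w\|)\|w\|\big).$$

*(d) Let $\epsilon\le1$, $y\in\mathcal Z$ and $\|v(y)\|\le\epsilon/2$, and let $\|x-y\|/\epsilon$ be below a suitable constant. Then $x$ is an $\epsilon$-FSP with multiplier $\lambda(y)$. If also $A(y)\succeq-\frac12\sqrt\epsilon\,\mathbf I$, then $x$ is an $\epsilon$-SSP.*

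*Proof.* (a) Let $0<\nu'<\nu$. Ekeland's principle gives a point $z$ that minimizes $\|c(\cdot)\|+\nu'\|\cdot-z\|$ and satisfies $\|c(z)\|+\nu'\|z-x\|\le\|c(x)\|$. If $c(z)\ne0$, the gradient of $\|c\|$ at $z$ has norm at most $\nu'$, contrary to Assumption 2. Now let $\nu'\uparrow\nu$.

(b) Apply Assumption 2 at $y+td$ and let $t\downarrow0$. This gives $\nu\|\nabla c(y)^Td\|\le\|\nabla c(y)\nabla c(y)^Td\|$ for all $d$, which is the first claim. The rest follows from $P=\mathbf I-\nabla c\nabla c^+$ and Wedin's inequality [19],

$$\|X^+-Y^+\|\le3\max\{\|X^+\|,\|Y^+\|\}^2\|X-Y\|.$$

(c) The first formula is Taylor's theorem for $\ell_y$, which equals $f$ on $\mathcal Z$. Next, $\nabla c(y)^Tw=\mathcal O(\|w\|^2)$, so $w=P(y)w+\mathcal O(\|w\|^2)$. The second formula follows by expanding $v(y+w)=P(y+w)\nabla\ell_y(y+w)$ and using (b).

(d) The first claim follows from Lipschitz continuity. A unit vector $d\in\mathrm{Null}(\nabla c(x)^T)$ satisfies $\|d-P(y)d\|\le L\|x-y\|/\nu$. Hence $d^T\nabla^2\ell_y(x)d=d^TA(y)d+\mathcal O(\|x-y\|)$. □

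For the upper bounds we use deterministic parameters

$$\beta_k=\beta,\qquad\sigma_k=\kappa\beta,\qquad\sum_k\rho_k\le1,\qquad I_k=b,\qquad J_k=1,\tag{3.1}$$

where $\kappa\ge2(3L^2+CL)$ is fixed. Put $h=(2/(\kappa\beta))^{1/2}$. Let $S_k(y)$ be the average of $\nabla F(y;\xi)-\nabla f(y)$ over the gradient samples of iteration $k$, and let $y_k$ be a nearest point of $\mathcal Z$ to $x_k$.

**LEMMA 3.2.** *Under Assumptions 1–3 and (3.1), let $\epsilon\le1$ and let $\beta$ exceed a suitable constant. There is a deterministic $k_0=\mathcal O(\log\beta)$ such that, almost surely and for any admissible perturbations, $f(y_{k_0})-f_{low}=\mathcal O(1)$, and for all $k\ge k_0$,*

$$\|x_k-y_k\|=\mathcal O(h^2),\qquad y_{k+1}=y_k-hT(G_k)+\mathcal O(h^2),\tag{3.2}$$

*where $G_k=v(y_k)+P(y_k)(S_k(y_k)+p_k)$.*

*Proof.* Let $\varphi=\frac12\|c\|^2$, and suppose that $\|c(x_j)\|\le C$ for $j\le k$. Then $\|\lambda_k\|\le C$ and

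$$(g_k+p_k)/\beta=\nabla\varphi(x_k)+\mathcal O(h^2),\qquad H_k/\beta=\nabla^2\varphi(x_k)+\mathcal O(h^2).$$

Also $\|\nabla^2\varphi(x_k+d)-\nabla^2\varphi(x_k)\|\le(3L^2+CL)\|d\|$ for every $d$. Taylor's theorem and Young's inequality give

$$\varphi(x_k+d)-\varphi(x_k)\le q_k(d)/\beta-\tfrac\kappa{24}\|d\|^3+\mathcal O(h^3).$$

For a small constant $\alpha\in(0,\nu^{-2})$, we have $q_k(-\alpha\nabla\varphi(x_k))/\beta\le-\frac\alpha2\|\nabla\varphi(x_k)\|^2+\mathcal O(h^4)$. Since $s_k$ minimizes $q_k$, Assumption 2 yields

$$\varphi(x_{k+1})+\tfrac\kappa{24}\|s_k\|^3\le(1-\alpha\nu^2)\varphi(x_k)+\mathcal O(h^3).$$

For large $\beta$, induction gives $\|c(x_k)\|\le C$ and $\|s_k\|=\mathcal O((1-\alpha\nu^2)^{k/3}+h)$ for all $k$. Choose $k_0=\mathcal O(\log\beta)$ so that $\|s_k\|=\mathcal O(h)$ for $k\ge k_0-1$. The earlier steps have total length $\mathcal O(1)$, which together with Lemma 3.1(a) bounds $f(y_{k_0})$.

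For $k\ge k_0-1$, dividing (2.1) by $\beta$ gives $\nabla\varphi(x_{k+1})=\mathcal O(h^2)$. Hence $c(x_{k+1})=\mathcal O(h^2)$, and the first part of (3.2) follows.

Now let $k\ge k_0$ and $P=P(y_k)$. We have

$$H_k=\beta\nabla c(y_k)\nabla c(y_k)^T+\mathcal O(1),\qquad g_k=\mathcal O(1),\qquad P(g_k+p_k)=G_k+\mathcal O(h^2).$$

Applying $\mathbf I-P$ to (2.1) and using Lemma 3.1(b) gives $(\mathbf I-P)s_k=\mathcal O(h^2)$. Applying $P$ gives $\mu_kPs_k=-G_k+\mathcal O(h^2+\|s_k\|)$. Since $\mu_k=\|s_k\|/h^2$, the vector $s^\circ=-hT(G_k)$ satisfies

$$\|s_k\|s_k-\|s^\circ\|s^\circ=\mathcal O\big(h^2(h^2+\|s_k\|)\big).$$

If $\|s_k\|+\|s^\circ\|\ge h^2$, then (2.2) gives $s_k-s^\circ=\mathcal O(h^2)$. Otherwise this bound is immediate. □

The next lemma estimates the mean step. It requires neither a density nor a nondegenerate covariance.

**LEMMA 3.3.** *Let $S=X_1+\dots+X_b$, where the $X_i\in\mathbb R^n$ are i.i.d., centered, and satisfy $\|X_i\|\le a\le\epsilon$. Put $\tau^2=\mathbb E\|S\|^2$ and $\omega=(\tau+\epsilon)^{-1/2}$. Let $p$ be symmetric and independent of $S$, with $\|p\|\le\epsilon$. For every $v\in\mathbb R^n$, with absolute constants,*

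$$\mathbb E(\|v+S\|+\epsilon)^{-1/2}=\mathcal O(\omega),\tag{3.3}$$

$$\|\mathbb ET(v+S+p)\|=\mathcal O\big(\omega\|v\|+\omega\sqrt{\epsilon(a+\|v\|)}\big),\tag{3.4}$$

$$\langle v,\mathbb ET(v+S+p)\rangle\ge\frac{\|v\|^2}{2\sqrt{\|v\|+\tau+\epsilon}}-\mathcal O\big(\omega\|v\|\sqrt{a\epsilon}\big).\tag{3.5}$$

*Proof.* Let $Z$ be a centered Gaussian vector with the covariance of $S$, independent of $p$. For $v'\in\mathbb R^n$ put $\delta=a+\|v-v'\|$ and $\Delta=\mathbb ET(v+S)-\mathbb ET(v'+Z)$. We first show that $\|\Delta\|=\mathcal O(\delta/\sqrt\tau)$ when $\tau>0$.

Let $\psi(t)=\mathrm{sign}(t)\sqrt{|t|}$, and let $\Gamma$ be a standard Gaussian vector. Rotation invariance gives

$$\mathbb E[\Gamma\psi(\langle\Gamma,x\rangle)]=\mathbb E|\Gamma_1|^{3/2}\,T(x).$$

For fixed $\Gamma$, set $m_q=b\,\mathbb E_X|\langle\Gamma,X_1\rangle|^q$ and $s=\sqrt{m_2}$. By the nonuniform Berry–Esseen inequality [12], the distribution functions of $\langle\Gamma,S\rangle$ and $\langle\Gamma,Z\rangle$ differ at $t$ by $\mathcal O(m_3(s+|t|)^{-3})$. Integrating this against $\psi'(\alpha+t)$ gives $\mathcal O(m_3s^{-5/2})$, uniformly in $\alpha$. Moreover, $\alpha\mapsto\mathbb E_Z\psi(\alpha+\langle\Gamma,Z\rangle)$ is $\mathcal O(s^{-1/2})$-Lipschitz. Thus, for a unit vector $e$,

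$$|\langle e,\Delta\rangle|\le\mathcal O(1)\,\mathbb E\Big[|\langle\Gamma,e\rangle|\big(m_3s^{-5/2}+|\langle\Gamma,v-v'\rangle|s^{-1/2}\big)\Big].$$

We use three moment estimates.

- Interpolation gives $m_3\le m_2^{7/8}m_{10}^{1/8}$, so $m_3s^{-5/2}\le m_{10}^{1/8}s^{-3/4}$.
- We have $\mathbb Em_{10}=945\,b\,\mathbb E\|X_1\|^{10}\le945a^8\tau^2$.
- The ratio $s^2/\tau^2$ is a convex combination of squared standard Gaussians. By Jensen's inequality, $\mathbb Es^{-q}\le\tau^{-q}\mathbb E|\Gamma_1|^{-q}<\infty$ for $0<q<1$.

Hölder's inequality with exponents $(24,8,6/5)$ bounds the first term by $\mathcal O(a/\sqrt\tau)$. With exponents $(6,6,3/2)$ it bounds the second by $\mathcal O(\|v-v'\|/\sqrt\tau)$. This proves the claim.

By (2.2), we also have $\|\Delta\|=\mathcal O(\sqrt{\delta+\tau})$. The two bounds together imply $\|\Delta\|=\mathcal O(\sqrt\delta)$. Treating $\tau\ge\epsilon$ and $\tau<\epsilon$ separately, we obtain

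$$\|\Delta\|=\mathcal O\big(\omega(\delta+\sqrt{\delta\epsilon})\big).\tag{3.6}$$

Two applications of (3.6) give $\|\mathbb ET(v+\epsilon e+S)-\mathbb ET(v+S)\|=\mathcal O(\omega\epsilon)$. With (2.4), this proves (3.3). The vector $U=Z+p$ is symmetric, so $\mathbb ET(U)=0$. Applying (3.6) conditionally on $p$ therefore proves (3.4). Finally, symmetry, (2.4) and Jensen's inequality give

$$\mathbb E\langle v,T(v+U)\rangle=\tfrac12\mathbb E\langle v,T(U+v)-T(U-v)\rangle\ge\frac{\|v\|^2}{2\sqrt{\|v\|+\tau+\epsilon}},$$

and (3.5) follows from (3.6) with $\delta=a$. □

We apply this lemma to $P(y_k)S_k(y_k)$ with $a=M/b$. Write $v_k=v(y_k)$, and let $\tau_k,\omega_k$ be the corresponding quantities, which are functions of $y_k$. Note that $\omega_k=\Omega(1)$. Lemma 3.1(c) and (3.2) give

$$\mathbb E_kf(y_{k+1})\le f(y_k)-h\langle v_k,\mathbb E_kT(G_k)\rangle+\mathcal O\big(h^2(\|v_k\|+\tau_k+\epsilon+h^2)\big).\tag{3.7}$$

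**THEOREM 3.1.** *Under Assumptions 1–3 there is a constant $K$ with the following property. Let $\epsilon\in(0,1)$ and $p_k=0$, and use (3.1) with $b=\lceil K/\epsilon\rceil$ and $\beta=K\epsilon^{-5/2}$. In expectation, SCPD reaches an $\epsilon$-FSP after $\mathcal O(\epsilon^{-3})$ iterations and Hessian samples, and $\mathcal O(\epsilon^{-4})$ gradient samples.*

*Proof.* Suppose $k\ge k_0$ and $\|v_k\|>\epsilon/2$, and put $t=\|v_k\|+\tau_k+\epsilon$. Then $\|v_k\|/\sqrt t\ge\omega_k\epsilon/3$. For large $K$, (3.5) therefore bounds the inner product in (3.7) below by $\|v_k\|^2/(4\sqrt t)$.

Since $\tau_k\le M\sqrt\epsilon$, the ratio of the remainder in (3.7) to the descent term is $\mathcal O(ht^{3/2}/\|v_k\|^2)=\mathcal O(K^{-1/2})$. The expected decrease is thus $\Omega(h\epsilon^{7/4})=\Omega(\epsilon^3)$. Sum until the first $k\ge k_0$ with $\|v_k\|\le\epsilon/2$, and apply Lemma 3.1(d). □

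## 4 Second-order stationarity with small batches

In this section we assume

$$2m+\log^2(1/\epsilon)\le n\le\exp(\epsilon^{-1/5}).\tag{4.1}$$

The left inequality can always be arranged by appending variables on which $F$ and $c$ do not depend. This does not affect Definition 1.1. We use (3.1) with

$$\beta=n^4\epsilon^{-8},\qquad b=\lceil\epsilon^{-1}\log^{24}\beta\rceil,\qquad p_k=\zeta_k\mathbf 1\{\|\zeta_k\|\le\epsilon\},\qquad\zeta_k\sim\mathcal N\Big(0,\frac{\epsilon^2}{4n}\mathbf I\Big).\tag{4.2}$$

The $\zeta_k$ are independent of each other and of all samples. We have not optimized the exponents.

**THEOREM 4.1.** *Under Assumptions 1–3, (3.1), (4.1) and (4.2), let $\epsilon$ be below a suitable constant. Then the expected number of iterations until SCPD reaches an $\epsilon$-SSP is $\mathcal O(n^2\epsilon^{-6}\log^{23}\beta)$.*

Put $\gamma=\sqrt\epsilon$, $\eta=1/\log\beta$ and $r=\eta^2\gamma$. The notation $o(\cdot)$ refers to $\epsilon\to0$, uniformly under (4.1). Since $h=\Theta(\epsilon^4/n^2)$, we have

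$$\epsilon\le r,\qquad h=o(\eta^q\epsilon^{7/2}/n)\quad\text{for every fixed }q.\tag{4.3}$$

Call iteration $k$ *quiet* if $\|v_k\|\le\eta^{10}\epsilon$. Set $D_k=0$ for quiet iterations and $D_k=h\omega_k\|v_k\|$ otherwise. Now $a=\mathcal O(\eta^{24}\epsilon)$. The right side of (3.5) is thus at least $-\mathcal O(\omega_ka\epsilon)$ for quiet iterations, and at least $\frac14\eta^{10}\epsilon\,\omega_k\|v_k\|$ otherwise. From (3.7), (4.3) and (3.4), for $k\ge k_0$,

$$\mathbb E_kf(y_{k+1})\le f(y_k)-\tfrac14\eta^{10}\epsilon D_k+\mathcal O(h\omega_k\eta^{24}\epsilon^2),\tag{4.4}$$

$$h\|\mathbb E_kT(G_k)\|=\mathcal O(h\omega_k\eta^5\epsilon+\eta^{-5}D_k).\tag{4.5}$$

**LEMMA 4.1.** *In the setting of Theorem 4.1, let $j\ge k_0$ be a stopping time with $\|v_j\|\le\epsilon/2$ and $\lambda_{\min}(A(y_j))<-\gamma/2$. There is a stopping time $j+R$ with $1\le R\le\mathcal O(\eta^{-2}/(h\gamma))$ such that*

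$$\mathbb E_j[f(y_j)-f(y_{j+R})]=\Omega(\eta^{21}\gamma^3).$$

*Proof.* Condition on the past and relabel $j$ as $0$. Write $A=A(y_0)$, $P_0=P(y_0)$, $\omega=\omega_0$ and $N=\lceil\eta^{-2}/(h\omega\gamma)\rceil$. Let $R$ be the first $k$ such that

$$k=N,\qquad\text{or}\qquad\sum_{i<k}D_i\ge\eta^{11}\gamma,\qquad\text{or}\qquad\|y_k-y_0\|>r.$$

For $k<R$, Assumption 3 gives $|\tau_k-\tau_0|=\mathcal O(r/\sqrt b)\le\epsilon/2$, so $\omega_k=\Theta(\omega)$. The remainders in (4.4) therefore sum to $\mathcal O(\eta^{22}\gamma^3)$. By optional stopping, it suffices to show that $\sum_{k<R}D_k\ge\eta^{11}\gamma$ with probability at least $1/4$.

*Step 1: localization.* If $\sum_{k<R}D_k<\eta^{11}\gamma$, then (4.5) bounds the total drift in (3.2) by $\mathcal O(\eta^3\gamma)=o(r)$. The remainders sum to $\mathcal O(Nh^2)=o(r)$. The stopped martingale part has second moment $\mathcal O(Nh^2)=o(r^2)$. Hence, up to an event of probability $o(1)$, this case is contained in

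$$\mathcal E=\Big\{R=N,\quad\sum_{k<N}D_k<\eta^{11}\gamma,\quad\|y_N-y_0\|\le r\Big\}.$$

It remains to prove that $\mathbb P(\mathcal E)\le\frac12+o(1)$.

*Step 2: coupling.* Let $e$ be a unit eigenvector of $A$ for its least eigenvalue $-\gamma_0$. Then $P_0e=e$ and $\gamma/2<\gamma_0=\mathcal O(1)$. Put $\chi=\eta\epsilon/\sqrt{nN}\le\eta^2\epsilon$.

Run a second copy, marked by primes, from the same state with the same samples, but with $\zeta_k'=\zeta_k+\chi e$. The two Gaussian sequences of length $N$ have Kullback–Leibler divergence $2\eta^2$. Pinsker's inequality gives $\mathbb P(\mathcal E')\ge\mathbb P(\mathcal E)-\eta$. It is therefore enough to show that $\mathbb P(\mathcal E\cap\mathcal E')=o(1)$.

Let $G_k^\circ=P_0(S_k(y_0)+\zeta_k)$, whose law does not depend on $k$. Define

$$\vartheta^\circ=\mathbb E\big[\|G_k^\circ\|^{-1/2};\ \|G_k^\circ\|\ge\epsilon/5\big],\qquad B=\frac1{\vartheta^\circ}\mathbb E\big[DT(G_k^\circ);\ \|G_k^\circ\|\ge\epsilon/5\big].$$

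By (2.3), $\frac12\mathbf I\preceq B\preceq\mathbf I$. Set

$$u_k=y_k-y_k'+\frac\chi{\gamma_0}e,\qquad Q(u)=-u^TAu,\qquad W(u)=u^TB^{-1}u,\qquad\Phi(u)=\frac{\gamma W(u)}{Q(u)}.$$

Then $\Phi(u_0)\le4$. On the set $\mathcal U=\{u:Q(u)\ge Q(u_0)/2,\ \Phi(u)\le5\}$ we have

$$\|u\|^2\ge\tfrac12\|u_0\|^2,\qquad Q(u)\ge\tfrac\gamma5\|u\|^2,\qquad\|Au\|\ge\tfrac\gamma5\|u\|.\tag{4.6}$$

Let $R^*$ be the minimum of $R$, $R'$ and the first exit time of $u_k$ from $\mathcal U$.

*Step 3: the mean increment of $u_k$.* Fix $k<R^*$. Call the iteration *typical* if the following two conditions hold.

- For $y,\tilde y\in\{y_0,y_k,y_k'\}$, we have $\|S_k(y)\|\le r$ and $\|S_k(y)-S_k(\tilde y)\|\le r\|y-\tilde y\|$.
- We have $\|\zeta_k\|\le3\epsilon/4$, and $P_0\zeta_k$ is at distance at least $\epsilon/4$ from $\mathrm{span}\{v_k,v_k',P_0S_k(y_0)\}$.

The mean of $b$ independent centered vectors of norm at most $M$ has norm above $r$ with probability at most $2e^{-br^2/(2M^2)}$ [14]. This handles the first condition, because $br^2\ge\log^{20}\beta$. The second fails with probability $e^{-\Omega(n)}$, by chi-square tail bounds and $\mathrm{rank}\,P_0\ge n/2$. By (4.1), an iteration is thus typical with conditional probability at least $1-\beta^{-2}$.

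In a typical iteration neither perturbation is truncated, and

$$G_k=v_k+G_k^\circ+\mathcal O(\eta^2\epsilon),\qquad G_k'=v_k'+G_k^\circ+\mathcal O(\eta^2\epsilon).\tag{4.7}$$

So every point in the convex hull of $G_k,G_k',G_k^\circ$ has norm at least $\epsilon/5$. Lemma 3.1(b)–(c), the bound $\epsilon\le r$ and (4.6) also give

$$G_k-G_k'=A(y_k-y_k')-\chi e+\mathcal O\big(r\|y_k-y_k'\|+r\chi\big)=Au_k+\mathcal O(r\|u_k\|).$$

Let $B_k$ and $\vartheta_k$ be the averages of $DT(g)$ and $\|g\|^{-1/2}$ over the segment $[G_k',G_k]$. Then $\frac12\vartheta_k\mathbf I\preceq B_k\preceq\vartheta_k\mathbf I$ and $\Omega(1)\le\vartheta_k\le\mathcal O(1/\gamma)$.

Since $\|u_0\|=\Omega(\chi)=\Omega(\eta^2\epsilon^{5/4}\sqrt{h/n})$, (4.3) implies $h=\mathcal O(r\|u_k\|)$. Thus (3.2) and (4.6) give, in a typical iteration,

$$\Delta_k:=u_{k+1}-u_k=-hB_kAu_k+\mathcal O(h\vartheta_k\eta^2\|Au_k\|).\tag{4.8}$$

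In an atypical iteration, set $\Delta_k$, $B_k$ and $\vartheta_k$ to zero. Write $\bar\Delta_k,\bar B_k,\bar\vartheta_k$ for the conditional means.

In a typical iteration, (4.7) shows that each point $g$ of the segment satisfies $\|\tilde v+P_0S_k(y_0)\|+\epsilon\le16\|g\|$. Here $\tilde v$ is the corresponding convex combination of $v_k$ and $v_k'$. Therefore (3.3) gives $\bar\vartheta_k=\mathcal O(\omega)$, and similarly $\vartheta^\circ=\mathcal O(\omega)$. Conversely, $\epsilon/5\le\|G_k^\circ\|\le2\tau_0+\epsilon$ with probability at least $1/2$, so $\vartheta^\circ=\Theta(\omega)$.

If a typical iteration is quiet in both runs, then (4.7) and (2.3) give $B_k=DT(G_k^\circ)+\mathcal O(\eta^2\|G_k^\circ\|^{-1/2})$. Taking means,

$$\bar B_k=\vartheta^\circ B+\mathcal O(\eta^2\omega)\quad\text{and}\quad\bar\vartheta_k=\Theta(\omega)\qquad\text{when both runs are quiet.}\tag{4.9}$$

*Step 4: separation.* Write $z=Au_k$ and $\varpi=W/Q$, with $Q$ and $W$ evaluated at $u_k$. From (4.8) and (4.6),

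$$\langle\nabla\log Q,\bar\Delta_k\rangle\ge\frac{h\bar\vartheta_k\|z\|^2}{2Q}\ge\frac{h\bar\vartheta_k\gamma}{10}.\tag{4.10}$$

We have $\nabla\Phi=2\gamma\hat z/Q$, where $\hat z=B^{-1}u_k+\varpi z$. Maximizing over $\|z\|$ gives

$$\langle\nabla\Phi,\bar\Delta_k\rangle\le\frac{\gamma h\bar\vartheta_k}Q\Big(\mathcal O(\|u_k\|\|z\|)-\frac\varpi2\|z\|^2\Big)\le\mathcal O(h\omega\gamma).\tag{4.11}$$

A much better bound holds when both runs are quiet. Direct expansion shows that

$$X^2:=\hat z^TB\hat z=\varpi\,\hat z^TBz=\varpi^2z^TBz-W.$$

In particular $\varpi\|z\|=\mathcal O(X+\sqrt W)$. Hence (4.8) and (4.9) give

$$\langle\nabla\Phi,\bar\Delta_k\rangle\le-\frac{2\gamma h\vartheta^\circ}W\Big(X^2-\mathcal O(\eta^2)X(X+\sqrt W)\Big)\le\mathcal O(\eta^4h\omega\gamma).\tag{4.12}$$

We next bound the fluctuations. We have $\|\Delta_k\|=\mathcal O(h\|u_k\|/\gamma)=o(\gamma\|u_k\|)$. Within this distance of $u_k$, both $\Phi$ and $\log Q$ have gradient $\mathcal O(1/(\gamma\|u_k\|))$ and Hessian $\mathcal O(1/(\gamma\|u_k\|)^2)$. Their linear increments are therefore $\mathcal O(h/\epsilon)$, and their Taylor remainders are $\mathcal O(h^2/\epsilon^2)$.

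By (4.3), $Nh^2/\epsilon^2=o(1)$ and $N\beta^{-2}=o(1)$. Doob's inequality now gives an event of probability $1-o(1)$ on which all iterations before $R^*$ are typical and, up to and including time $R^*$, the changes in $\Phi$ and $\log Q$ are within $o(1)$ of their summed drifts.

Suppose that this event and $\mathcal E\cap\mathcal E'$ both occur. Each iteration that is not quiet adds $\Omega(h\omega\eta^{10}\epsilon)$ to $\sum D_k$ or to $\sum D_k'$. The number of such iterations is thus $\mathcal O(\eta/(h\omega\gamma))=o(N)$. By (4.10)–(4.12), for $k\le R^*$,

$$\Phi(u_k)\le4+\mathcal O(\eta)+\mathcal O(\eta^2)+o(1),\qquad\log Q(u_k)\ge\log Q(u_0)-o(1).$$

Consequently $u_{R^*}\in\mathcal U$, and $R^*=N$. Now (4.9) and (4.10) imply

$$\log Q(u_N)\ge\log Q(u_0)+\Omega(\log^2\beta).$$

This is impossible, because $Q(u_0)=\chi^2/\gamma_0\ge\beta^{-\mathcal O(1)}$ and $Q(u_N)=\mathcal O(1)$. Hence $\mathbb P(\mathcal E\cap\mathcal E')=o(1)$. □

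*Proof of Theorem 4.1.* Divide the iterations from $k_0$ on into blocks. At the start $j$ of a block there are three cases.

- If $\|v_j\|>\epsilon/2$, the block is a single iteration. By (4.4), its expected decrease is $\Omega(\eta^{10}h\epsilon^2)$.
- If $\|v_j\|\le\epsilon/2$ and $\lambda_{\min}(A(y_j))<-\gamma/2$, use the block of Lemma 4.1.
- Otherwise stop. By Lemma 3.1(d) and (3.2), $x_j$ is an $\epsilon$-SSP.

In the first two cases, the expected decrease of $f(y_k)$ is at least $\Omega(\eta^{23}h\epsilon^2)$ times the expected length of the block. Summing and using $f(y_{k_0})-f_{low}=\mathcal O(1)$ bounds the expected stopping index by $k_0+\mathcal O(\eta^{-23}h^{-1}\epsilon^{-2})$. □

## 5 Lower bounds on batch sizes

We now drop (3.1). The parameters may be chosen in any way allowed by Step 1 of Algorithm 2.1. In the first theorem, $p_k$ may even depend on the current samples.

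**THEOREM 5.1.** *Let $n\ge1$, $\epsilon\in(0,1/4]$ and $M\ge200\epsilon$. There is a convex problem satisfying Assumptions 1–3 with noise bound $M$, all other constants being absolute, for which the following holds. Suppose that $I_k\le M/(200\epsilon)$ and $\sigma_k\ge\underline\sigma_k$ for all $k$, where $\underline\sigma_k>0$ is deterministic and nondecreasing. Then*

$$\mathbb P(\text{one of }x_1,\dots,x_{K+1}\text{ is an }\epsilon\text{-FSP})\le6\sum_{k=1}^K\exp\Big(-\frac1\epsilon\sqrt{\frac{\underline\sigma_k}{2M}}\Big).$$

*Proof.* Take $c\equiv0$ and $x_1=0$, and let $t$ be the first coordinate of $x$. Let $f(x)=f_0(t)$ be smooth and convex, with

$$f_0'=-8\epsilon\text{ on }(-\infty,-1],\qquad f_0'=-2\epsilon\text{ on }[0,1/\epsilon],\qquad f_0'=0\text{ on }[1/\epsilon+1,\infty),$$

and with $f_0'',f_0'''=\mathcal O(\epsilon)$. Then $f(x_1)-f_{low}\le3$, and every $\epsilon$-FSP has $t>1/\epsilon$. As in [9], we use rare large samples. Set

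$$F(x;\xi)=f(x)+(6\epsilon-M\xi)t,\qquad\xi\sim\mathrm{Bernoulli}(6\epsilon/M).$$

Put $d_k=t_{k+1}-t_k$, $h_k=\sqrt{2/\sigma_k}$ and $\theta_k=\sqrt{\underline\sigma_k/(2M)}$, so that $\theta_kh_k\sqrt M\le1$. The matrix $H_k$ is diagonal and positive semidefinite. By (2.1), $d_k$ is opposite in sign to the first component $\tilde g$ of $g_k+p_k$, and $|d_k|\le h_k\sqrt{|\tilde g|}$.

Suppose $t_k\in[0,1/\epsilon]$, and let $Y$ be the number of gradient samples with $\xi=1$. Then $\mathbb P(Y=0)\ge0.97$. If $Y=0$, then $g_k=4\epsilon e_1$ and $s_k=-h_kT(g_k+p_k)$, so

$$d_k\le-3\epsilon h_k/\sqrt{5\epsilon}\le-\tfrac43h_k\sqrt\epsilon.$$

In all cases the positive part of $d_k$ satisfies $d_k^+\le h_k\sqrt{MY/I_k}$. Hence $\theta_kd_k^+\le1$ and, since $\sqrt Y\le Y$,

$$\mathbb E_kd_k^+\le6h_k\epsilon\sqrt{I_k/M}\le0.43\,h_k\sqrt\epsilon.$$

With $\alpha=\theta_kh_k\sqrt\epsilon\le200^{-1/2}$, it follows that

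$$\mathbb E_ke^{\theta_kd_k}\le1+0.43(e-1)\alpha-0.97(1-e^{-4\alpha/3})\le1+0.75\alpha-1.2\alpha\le1.$$

If instead $t_k<0$, then $\tilde g\ge-2M$, so $\theta_kt_{k+1}\le\sqrt2$.

Let $V_k=\min\{1,\exp(\theta_k(t_k-1/\epsilon))\}$. Since $\theta_k$ is nondecreasing, the two cases give

$$\mathbb E_kV_{k+1}\le V_k+e^{\sqrt2}e^{-\theta_k/\epsilon}\qquad\text{whenever }t_k\le1/\epsilon.$$

Stop at the first passage above $1/\epsilon$, where $V_k=1$, and use $V_1=e^{-\theta_1/\epsilon}$. □

For fixed $M$ and $\sigma_k\ge1$, success with constant probability thus requires $\exp(\Omega(1/\epsilon))$ iterations. If $\sigma_k$ grows like a fixed positive power of $k$, as in [18], the probability of ever reaching an $\epsilon$-FSP is $\exp(-\Omega(1/\epsilon))$. Every $\epsilon$-SSP is an $\epsilon$-FSP, so the batch size in Theorem 4.1 is optimal up to logarithms.

Our last theorem shows that the perturbation cannot be removed.

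**THEOREM 5.2.** *Let $\epsilon\in(0,1/4]$ and $n=N+2\ge3$. There is a problem with one linear constraint, satisfying Assumptions 1–3 with absolute constants, for which the following holds. Suppose that $p_k=0$ for all $k$, and that at each iteration at least one of the inequalities*

$$I_k\le2^{-14}\sigma_k^2\epsilon^{-2},\qquad J_k\le(16\epsilon)^{-1}$$

*holds. Then one of $x_1,\dots,x_{K+1}$ is an $\epsilon$-SSP with probability at most $Ke^{-N/192}$.*

*Proof.* Write $x=(u,w,z)\in\mathbb R^N\times\mathbb R\times\mathbb R$. Take $x_1=0$ and

$$c(x)=z,\qquad f(x)=2\sqrt\epsilon\cos w,\qquad F(x;\xi)=f(x)+\frac1N\sum_{i=1}^N\sin(\sqrt Nu_i+\xi_i),$$

where the $\xi_i$ are independent and uniform on $[0,2\pi]$. Assumption 3 holds with $M=1$. No point with $w=0$ is an $\epsilon$-SSP.

Suppose $w_k=0$. The matrix $H_k$ is diagonal, and (2.1) shows that $w_{k+1}\ne0$ is possible only if $\mu_k=2\sqrt\epsilon$. Let $g^{(i)}$ and $H^{(i)}$ be the entries of $g_k$ and $H_k$ that belong to $u_i$. If $\mu_k=2\sqrt\epsilon$, then (2.1) forces

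$$\min_iH^{(i)}\ge-2\sqrt\epsilon,\qquad\sum_{i:\,H^{(i)}\le0}(g^{(i)})^2\le\mu_k^2\|s_k\|^2=\frac{64\epsilon^2}{\sigma_k^2}.\tag{5.1}$$

Let $Y_j$ be the mean of $j$ independent sines of uniform angles. It is symmetric, with $\mathbb EY_j^2=1/(2j)$ and $\mathbb EY_j^4\le3(\mathbb EY_j^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(Y_j^2>1/(4j))\ge1/12$. Given the past, the variables $\sqrt Ng^{(i)}$ and $H^{(i)}$ are independent, with the laws of $Y_{I_k}$ and $Y_{J_k}$ respectively.

If $J_k\le(16\epsilon)^{-1}$, each $H^{(i)}$ is below $-2\sqrt\epsilon$ with probability at least $1/24$. So (5.1) has probability at most $e^{-N/24}$.

If $I_k\le2^{-14}\sigma_k^2\epsilon^{-2}$, consider the independent events $\{H^{(i)}\le0,\ (g^{(i)})^2>1/(4NI_k)\}$. Each has probability at least $1/24$. By Chernoff's bound, more than $N/48$ of them occur, except with probability $e^{-N/192}$. In that case the sum in (5.1) exceeds $1/(192I_k)>64\epsilon^2/\sigma_k^2$.

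A union bound over the iterations completes the proof. □

**Remark 5.1.** We compare these results with earlier work.

(a) In [18], a step tolerance $\bar\epsilon$ gives curvature accuracy of order $\beta\bar\epsilon$. For $\beta\bar\epsilon=\Theta(\sqrt\epsilon)$, Lemma 4.1 of [18] prescribes $\tilde{\mathcal O}(\beta^2\epsilon^{-2})$ gradients and $\tilde{\mathcal O}(\epsilon^{-1})$ Hessians. Since $\sigma=\Theta(\beta)$ there, Theorem 5.2 matches both sizes. At $\beta=\Theta(\epsilon^{-1})$, the level required by the feasibility estimate of [18], the gradient batch is of order $\epsilon^{-4}$.

(b) Theorem 4.1 determines the batch size and does not improve the best total sample counts. For example, momentum gives $\mathcal O(\epsilon^{-7/2})$ samples in the unconstrained case [2]. Theorem 3.1 brings SCPD to the order known for stochastic SQP under strong LICQ [4].

(c) By Lemma 3.2, under (4.2) the sampled objective Hessian affects only the remainder in (3.2). The escape from saddle points is driven by the perturbation.

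(d) The lower bounds concern Algorithm 2.1. They do not cover momentum, perturbations larger than $\epsilon$, or a choice of $\sigma_k$ made after seeing the current samples.

## 6 Conclusion

Under bounded noise and the stated conditions, the gradient batch size that SCPD needs to reach second-order stationarity in polynomially many iterations is $\epsilon^{-1}$ up to logarithms, when subproblems may be perturbed by vectors of norm at most $\epsilon$. Without perturbation, batches of this order still give first-order stationarity, but second-order stationarity requires essentially the sample sizes of [18]. It remains open whether the polynomial dependence on $n$ in Theorem 4.1 can be removed, and whether perturbations much smaller than $\epsilon$ suffice.
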